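# Extinction in the Dirichlet–Laplace sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet–Laplace priors are a popular choice in sparse high-dimensional problems, and they were introduced together with a blocked Gibbs sampler. It was recently noticed that this sampler performs its updates in the wrong order, so that it does not target the posterior. What it does target has remained unknown. We show that it may have no target at all. Consider the normal means problem with the default Dirichlet parameter $1/n$ and signals of size $A$, where $A$ lies between a power of $\log n$ and a small power of $n$. The sampler can sustain about $(2A)^{3/2}$ such signals. Given many more, it has no stationary distribution, and in the long run it sets all but a vanishing fraction of them to zero, although the posterior recovers every one. The proof treats the coordinates as competing species and computes the growth rate of a coordinate that is close to extinction.

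## 1 Introduction

Continuous shrinkage priors are now a routine tool for models with many parameters, and they owe much of their popularity to simple Gibbs samplers. A leading example is the Dirichlet–Laplace (DL) prior of Bhattacharya, Pati, Pillai and Dunson [1, 2], which divides a global scale among the coordinates according to a Dirichlet vector. The accompanying sampler draws this vector in one block, with the global scale integrated out.

Gruber et al. [3] and, independently, Onorati et al. [4] recently pointed out that the steps of this sampler are in the wrong order. A step from which a variable has been integrated out must precede the update of that variable; see van Dyk and Park [5] for the general principle. The note [3] gives corrected algorithms and shows by simulation that the original one misses the posterior. Pal and Khare [6] had earlier proved geometric ergodicity for Gibbs samplers that do target DL posteriors. None of these papers describes the long-run behavior of the algorithm as published.

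It is natural to ask what distribution this algorithm samples, and whether that distribution is still a good shrinkage procedure. There are reasons for optimism. Every step uses a correct conditional distribution of a proper posterior, so the failure caused by improper posteriors [7] is excluded. Chains built from incompatible conditionals can converge to distributions close to a posterior, as in iterative imputation [8]. The simulations in [1, 2] were also very favorable.

Our main result is that this optimism is misplaced. The published sampler has a finite capacity for signals, which depends on their size but not on the dimension. When the data contain enough signals, the chain has no stationary distribution. With positive probability one group of signals takes over permanently, and all other coordinates tend to zero exponentially fast. We determine the size of such a group, including the constant, and deduce that the long-run Monte Carlo median can be asymptotically as inaccurate as the zero vector.

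Studying a Markov chain through growth rates on the faces of its state space is a standard method in stochastic population dynamics; see Benaïm and Schreiber [9]. The work here lies in finding the sign of these rates, which depends on a small correlation created by the order of the updates.

## 2 Preliminaries

We consider the normal means problem $y\sim N_n(\theta_0,I_n)$ and the prior

$$\theta_j\sim N(0,\psi_j\phi_j^2\tau^2),\quad \psi_j\sim\mathrm{Exp}(1/2),\quad \phi\sim\mathrm{Dir}(a,\dots,a),\quad\tau\sim\mathrm{gamma}(na,1/2).$$

Throughout, $a=1/n$, as proposed in [1]. Let $\mathrm{giG}(p,\alpha,\chi)$ be the law with density proportional to $x^{p-1}e^{-(\alpha x+\chi/x)/2}$ on $(0,\infty)$. It is stochastically increasing in $\chi$, and its mean is at most $\sqrt\chi$ when $\alpha=1$ and $p\le-1/2$. We use the convolution identity [10]

$$\mathrm{giG}(p,\alpha,\chi)=\mathrm{gamma}(p,\alpha/2)*\mathrm{giG}(-p,\alpha,\chi),\qquad p>0. \tag{1}$$

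By the *published sampler* we mean the following cycle [1, Section 4.1; 3, Section 1].

(i) Draw $\theta_j\sim N\{y_jv_j/(1+v_j),\,v_j/(1+v_j)\}$, where $v_j=\psi_j\phi_j^2\tau^2$.

(ii) Draw $\psi_j\sim\mathrm{giG}\{1/2,1,\theta_j^2/(\phi_j\tau)^2\}$, so that $1/\psi_j$ is inverse Gaussian.

(iii) Draw $\tau\sim\mathrm{giG}(na-n,1,2\sum_j|\theta_j|/\phi_j)$.

(iv) Draw $T_j\sim\mathrm{giG}(a-1,1,2|\theta_j|)$ and set $\phi_j=T_j/T$, where $T=\sum_jT_j$.

The correct order is (i), (iv), (iii), (ii). We write $\theta^{(t)}$ for the $t$th draw. Starting points have all $\theta_j\ne0$, all $\phi_j>0$ and $\tau>0$. The letters $c,C$ denote positive constants.

## 3 Long-run properties of the published sampler

### 3.1 Motivation

We begin with a heuristic. After steps (iii) and (iv), the local scale of coordinate $j$ is $\phi_j\tau=(\tau/T)T_j$. A coordinate near zero is therefore multiplied in each sweep by $\tau/T$, and by noise whose logarithm has mean $O(1/n)$. Its fate depends on the sign of $E\log(\tau/T)$.

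Suppose that $k$ signals of size $A$ carry almost all of $\phi$. Step (iii) uses $\sum_j|\theta_j|/\phi_j$, with $\phi$ taken from the previous sweep. Because $\psi_j$ was drawn before that $\phi$, the covariance between $|\theta_j|$ and $T_j$ is twice what it should be. This lowers the sum, and each signal pulls $\tau$ down by an amount proportional to $(2A)^{-3/2}$. The prior on $\tau$ pushes up by $na=1$ on the same scale. The balance is

$$E\log(\tau/T)\approx\frac{1-k(2A)^{-3/2}}{k\sqrt{2A}}.$$

Once $k$ exceeds $(2A)^{3/2}$, a coordinate that falls close to zero is driven further down, however large its observation.

### 3.2 Non-existence of a stationary distribution

For $A>0$ and $y\in\mathbb R^n$, let
$$J=\{j:\ \big|\,|y_j|-A\,\big|\le A^{3/4}\}.$$
Let $\kappa(y)$ be the largest number of the values $|y_j|$, $j\in J$, lying in one interval of length $A^{-1/3}$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $n\ge C$ and $(\log n)^C\le A\le n^{1/C}$, and put*
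$$K=(1+\varepsilon)(2A)^{3/2}+\kappa(y).$$
*Assume $|J|\ge K$. Then:*

*(a) The published sampler has no stationary distribution.*

*(b) For every starting point and every $\delta>0$,*
$$\lim_{M\to\infty}\frac1M\sum_{t=1}^M\mathbb P\Big(\#\{j\in J:|\theta_j^{(t)}|\ge\delta\}\ge K\Big)=0.$$

*(c) There is a set $S\subset J$ whose size lies between $(1-\varepsilon)(2A)^{3/2}$ and $(1+\varepsilon)(2A)^{3/2}$, such that from every starting point the following has positive probability: $\theta_j^{(t)}\to0$ exponentially fast for all $j\notin S$, while $\min_{j\in S}|\theta_j^{(t)}|\ge A/4$ in a limiting fraction at least $1-1/n$ of the iterations.*

Nothing is assumed about the observations outside $J$. In particular, (c) extinguishes signals much larger than those in $S$.

The term $\kappa(y)$ serves to avoid sets whose growth rate is too close to zero for its sign to be determined. For noisy data it is a vanishing fraction of $|J|$. When $\kappa(y)=o(A^{3/2})$, parts (b) and (c) together identify the capacity as $(1+o(1))(2A)^{3/2}$.

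### 3.3 Consequences in normal means

The simulations in [1] use signals of a common size and report the loss of the Monte Carlo median. Let $\hat\theta_M$ be the coordinatewise median of the first $M$ draws.

**Corollary 3.2.** *Let $C\ge4$ be as in Theorem 3.1 for $\varepsilon=1/4$. Suppose $\theta_0$ has $q_n$ non-zero entries, all of absolute value $A=A_n\in[(\log n)^C,n^{1/C}]$, and $q_n/A^{3/2}\to\infty$. Then, with probability tending to one over $y$, the published sampler has no stationary distribution and*
$$\lim_{M\to\infty}\mathbb P\big\{\|\hat\theta_M-\theta_0\|_2^2\ge(1-o(1))\|\theta_0\|_2^2\mid y\big\}=1,$$
*whereas the posterior median of every signal is within $2\sqrt A$ of its true value.*

*Proof.* With probability tending to one, all errors are at most $2\sqrt{\log n}$, so $J$ is the support of $\theta_0$. Chernoff's bound on a grid of intervals gives $\kappa(y)\le Cq_nA^{-1/3}$, and hence $K=o(q_n)$. By Theorem 3.1(b), with probability tending to one as $M\to\infty$, at most $2K+2$ coordinates in $J$ have $|\hat\theta_{M,j}|\ge1$. The loss is then at least $(q_n-2K-2)(A-1)^2$.

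Under the prior, the scales $\phi_j\tau$ are independent $\mathrm{gamma}(a,1/2)$. Considering scales near $\sqrt A$ shows that the prior density of $\theta_j$ is at least $cn^{-1}e^{-3\sqrt A}$ on $[-2A,2A]$. For $j\in J$, the posterior probability of $|\theta_j-y_j|>\sqrt A$ is therefore at most $Cne^{3\sqrt A-A/2}\to0$. ∎

These results concern infinitely long runs in an asymptotic regime. We do not bound the time to extinction, and the proof suggests that it is longer than any power of $n$. The theorem does not cover the small signals simulated in [3], although those simulations also favor the corrected order. For example, Table 3 there reports a loss of 845 for the published sampler against 381 for the corrected one, at $n=1000$ and $A=5$.

## 4 Proofs of the results in Section 3

### 4.1 Extension of the chain to the boundary

By symmetry, assume $y_j\ge0$. Observe the chain after step (i), and write
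$$s_j=\phi_j\tau,\qquad z_j=|\theta_j|,\qquad u_j=z_j/s_j,\qquad U=\textstyle\sum_ju_j.$$
Then $X=(\tau,\phi,u)$ is a Markov chain. Given $X$, draw independently
$$\psi_j\sim\mathrm{giG}(\tfrac12,1,u_j^2),\quad\Gamma_j\sim\mathrm{giG}(1-a,2,z_j),\quad\Gamma\sim\mathrm{giG}(n-1,2,\tau U),\quad N_j\sim N(0,1).$$
With $T_j=z_j/\Gamma_j$, and primes denoting the next state,

$$\tau'=\frac{\tau U}\Gamma,\qquad\phi_j'\propto\frac{\phi_ju_j}{\Gamma_j},\qquad u_j'=\sqrt{\psi_j}\left|\frac{N_j}{\sqrt{1+v_j}}+\frac{y_j\sqrt{v_j}}{1+v_j}\right|,\quad v_j=\psi_js_j'^2. \tag{2}$$

Put $r=\log(\tau'/T)=\log(U/\Gamma)-\log\sum_i\phi_iu_i/\Gamma_i$. Then
$$s_j'=e^rT_j=s_je^{\Lambda_j},\qquad\Lambda_j=r+\log u_j-\log\Gamma_j.$$

These formulas define a Feller kernel even when $\tau$ or some of the $\phi_j$ vanish. Each face $\mathcal X_F=\{\tau>0,\ \mathrm{supp}\,\phi=F\}$ is invariant and carries a positive transition density. An invariant probability on a face is therefore unique and ergodic. The published sampler is the chain on $\mathcal X_{\{1,\dots,n\}}$.

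When $s_j=0$, the coordinate $u_j$ evolves autonomously by the kernel $\mathcal K:u\mapsto\sqrt\psi\,|N|$. The following three lemmas are proved in the Appendix.

**Lemma 4.1.** *$\mathcal K$ has invariant law $\mathrm{Exp}(1)$, and $\|\mathcal K^t(u,\cdot)-\mathrm{Exp}(1)\|_{TV}\le C\sqrt{1+u}\,e^{-ct}$. There is a 3-Lipschitz function $h$ such that $h-\mathcal Kh=u-1$ and $h(u)-u$ is nondecreasing.*

**Lemma 4.2.** *From any starting point, the time averages of the laws of $X_t$ are tight and their limit points are invariant. Let $\pi$ be such a limit point for a start in $\mathcal X_S$. Then $\pi(\tau=0)=0$. Under $\pi$, the second moments of $u_j,\sqrt\tau,\log u_j,\log\Gamma_j,\log\Gamma$ and $r$ are bounded by a fixed power of $n+\max_{j\in S}y_j$. Moreover,*

$$E_\pi\{\min(\log s_j+\Lambda_j,0)-\min(\log s_j,0)\}\le0,\qquad j\in S, \tag{3}$$

*where the integrand is read as $\Lambda_j$ if $s_j=0$.*

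**Lemma 4.3.** *Let $\pi$ be an invariant probability on $\mathcal X_S$ under which these moments are finite and $E_\pi\Lambda_j<0$ for $j\notin S$. Let $F\supsetneq S$. From every point of $\mathcal X_F$, with positive probability, $z_j\to0$ exponentially fast for all $j\notin S$, and $(s_S,u)$ eventually coincides with a $\pi$-typical trajectory. In particular, $\mathcal X_F$ carries no invariant probability.*

It suffices to prove Theorem 3.1 for large $n$ along sequences with $\log A/\log\log n\to\infty$ and $\log A/\log n\to0$. Indeed, counterexamples for every $C$ would form such a sequence. Put
$$\omega=\sqrt{2A},\qquad\omega_j=\sqrt{2y_j}=\omega\{1+O(\omega^{-1/2})\}\quad(j\in J).$$
Powers of $\log n$ are then $\omega^{o(1)}$, and powers of $\omega$ are $n^{o(1)}$.

Call a quantity *negligible* if it is smaller than every power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Write $V\prec W$, or $V=O_\prec(W)$, if $|V|\le\omega^\epsilon W$ w.o.p. for every $\epsilon>0$. Such bounds hold simultaneously over polynomially many coordinates and times.

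In Sections 4.2–4.4, fix $S\subset J$ with $1\le|S|\le2\omega^3$, take $\pi$ as in Lemma 4.2, and run the chain in stationarity.

### 4.2 Bounds on the global scale

By (1), $\psi_j$ is the sum of a $\chi_1^2$ variable and an independent copy of $u_j^2/\psi_j$. Also $E(e^{\psi_j/4}\mid X)\le2e^{u_j}$. Hence

$$u_j^2/(1+u_j)\prec\psi_j\prec1+u_j. \tag{4}$$

By (2), $u_j'\prec\omega^2\sqrt{1+u_j}$. Iterating $\log n$ times from the moment bound of Lemma 4.2 gives $u_j\prec\omega^4$. Also $z_j\le2A$ w.o.p.

Let $R\subset S$, with $k=|R|$, be a set outside which the $u_j$ follow $\mathcal K$ up to a negligible error in total variation. For now, $R=S$. By (1), $\Gamma=\Gamma^0+\Gamma^1$, where $\Gamma^0\sim\mathrm{gamma}(n-1,1)$ and $\Gamma^1$ has the conditional law of $\tau'/2$. Put $x=\log\tau$ and
$$\Xi=\log\frac{k+\sum_{j\notin R}u_j}{1+\Gamma^0},\qquad B=\sum_{j\in R}(u_j-1)-\frac{\min(\tau,\omega^9)}2+1.$$
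Both $U$ and $\Gamma^0$ are $n+O_\prec(\sqrt n)$. Expanding $\log U-\log\Gamma$ gives, w.o.p.,

$$x'-x=\Xi+B/n+O(n^{-1.4})\qquad\text{if }\tau\le\omega^9. \tag{5}$$

For larger $\tau$, stochastic monotonicity gives (5) with $\le$ in place of equality.

Under the stationary law of $\mathcal K$, we have $E\Xi=O(n^{-3/2})$ and $|\Xi|\le n^{-1/2}\log n$ w.o.p. By Lemma 4.1, values of $\Xi$ that are $\ell=\lceil\log^2n\rceil$ steps apart are independent up to a negligible error. Apply Hoeffding's inequality to each residue class modulo $\ell$. Then, w.o.p., for all time intervals $I\subset[0,n^3]$,

$$\Big|\sum_{t\in I}\Xi_t\Big|\le(|I|/n)^{1/2}\log^5n+|I|n^{-1.4}. \tag{6}$$

**Lemma 4.4.** *Let $M=n^3$, $\omega^{-3}\le w\le1$ and $wb\ge\log^{11}n$. Assume that (5) and (6) hold up to time $M$. Suppose that on every interval $I$ during which $x_t\le\alpha+w$,*
$$\sum_{t\in I}B_t\ge\sum_{t\in I}\big(\tfrac12+b\,1\{x_t\ge\alpha\}\big)-n^{1/4}|I|^{1/2}.$$
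*Then $x_M\ge\min(\alpha,x_0+n)$. The mirror statement for upper bounds holds as well, and needs only the inequality form of (5).*

*Proof.* During $m$ steps spent in $[\alpha,\alpha+w]$, the increment of $x$ is at least
$$bm/n-3(m/n)^{1/2}\log^5n\ge-3b^{-1}\log^{10}n>-w/2.$$
Single steps are $o(w)$, so the path cannot cross this band downwards. If $x_M<\alpha$, the path therefore stayed below $\alpha+w$ throughout, and then $x_M-x_0\ge n^2/3$. ∎

If the hypothesis holds w.o.p., then $x\ge\alpha$ w.o.p. To see this, note that $\min(x_M,\alpha)-\min(x_0,\alpha)$ has mean zero and a polynomially bounded second moment. It is at least $1\{x_0\le\alpha-1\}$ w.o.p. Thus $x_0>\alpha-1$ w.o.p., and the lemma gives $x_M\ge\alpha$.

Since $\sum_{j\in S}u_j\prec\omega^7$, the mirror statement gives $\tau\le\omega^8$ w.o.p. For a lower bound we need the following inequality, proved in the Appendix.

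**Lemma 4.5.** *Let $\bar h(u)=h(\min(u,\omega))$. There is $c_0>0$ such that, for $j\in S$ and $s_j'\le c_0\omega$,*
$$u_j-1+E\{\bar h(u_j')\mid X,s_j'\}-\bar h(u_j)\ge s_j'-C\omega^{-4}.$$

Sum this over $j\in S$ and over an interval $I$ on which $\tau_t\le c_0\omega/2$. Since $\bar h$ has oscillation at most $3\omega$, Azuma's inequality gives, w.o.p.,
$$\sum_{t\in I}B_t\ge\sum_{t\in I}(\tau_{t+1}-\tau_t/2+1-C/\omega)-n^{1/4}|I|^{1/2}.$$
Lemma 4.4 applies with $w=1$ and $b\asymp\omega$. Hence

$$c\omega\le\tau\le\omega^8\quad\text{w.o.p.} \tag{7}$$

From now on $|x_0|\le\log n$ w.o.p., so the conclusion of Lemma 4.4 is simply $x_M\ge\alpha$. The lemma may therefore also be applied on any event that persists w.o.p.

### 4.3 Separation of active and inactive coordinates

Call $j$ *active* if $z_j\ge A/4$, and let $R_t$ be the active set at time $t$.

**Proposition 4.6.** *With overwhelming probability, $R_1=R_0\ne\emptyset$, and $s_j$ and $z_j$ are negligible for all $j\notin R_0$.*

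*Proof.* The difficulty is that the simultaneous growth of many coordinates could displace the active ones. We first exclude this. Put
$$g_j=\min(z_j,\sqrt{z_j}),\qquad\Sigma=\sum_jg_j,\qquad w_j=\max(1,\sqrt{z_j})\le\omega.$$

For $z_j\ge1$, the variable $T_j$ concentrates near $\sqrt{2z_j}$. For $z_j\le1$, its density is comparable to $z_j^{1-a}t^{a-2}e^{-z_j/t-t/2}$, so $T_j\prec1$ and $E(T_j\mid X)\le Cz_j\log n+1/n$. Bernstein's inequality gives $T\prec1+\Sigma$.

Say that $j$ *succeeds* in a step if $T_j\ge w_j$, $\psi_j\ge\max(1,u_j)$, and the Gaussian error in step (i) is nonnegative. Given $X$, successes are independent and have probabilities at least $c\min(1,z_j)=cg_j/w_j$. A success gives $z_j'\ge(A/3)\min(1,v_j)$.

Define $\Theta=\max(1,|R|,\omega^{-1.1}\Sigma)$. Let $1\le H\le\omega^{0.8}\tau_t$, and suppose $\min(\Theta_{t-1},\Theta_t)\ge H$. We claim that, w.o.p.:

- **(A)** if $\Sigma_t\ge\omega^{1.1}H$, then $\Theta_{t+1}\ge2H$;
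- **(B)** if $\Sigma_t<\omega^{1.1}H$, then $R_t\subset R_{t+1}$.

For (A), the coordinates with $s_j\le2\tau g_j/\Sigma$ carry at least half of $\Sigma$, and they have $u_j\ge\Sigma/(2\tau)$. By Chernoff's bound, the successful ones among them have $\sum w_j\ge c\Sigma$.

If half of this weight belongs to coordinates with $v_j\ge1$, then $|R_{t+1}|\ge c\Sigma/\omega\ge2H$. Otherwise use $v_j\ge u_je^{2r}w_j^2$ and $\tau/\Sigma\prec e^r$. For the coordinates with $v_j<1$, these give $z_j'\ge bw_j^2$ with $b=\omega^{1.99}\tau/\Sigma$. Hence
$$\Sigma_{t+1}\ge c\min(b,\sqrt b)\,\Sigma=c\min\big(\omega^{1.99}\tau,\sqrt{\omega^{1.99}\tau\Sigma}\big)\ge2\omega^{1.1}H.$$

For (B), first note that $s_j\le C\tau/H$ at time $t$. This is trivial if $H=1$. If $H>1$, then $\Theta_{t-1}\ge H$ implies that the previous value of $T$ was at least $c\omega H$, while each of its terms was at most $C\omega$.

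An active coordinate thus has $u_j\ge c\omega^2H/\tau$ and $\omega^{-0.1}\tau/H\prec s_j'$. By (4),
$$\min(\omega^{1.8}\tau/H,\ \omega^{3.8})\prec v_j.$$
So $v_j\ge1$, and $j$ remains active. This proves the claim. In both cases $\Theta_{t+1}\ge H$.

Let $H_t=\lfloor\min(\Theta_{t-1},\Theta_t)\rfloor\le2\omega^3$. By (7), the claim applies with $H=\lceil\omega^{1.75}\rceil$, so the event $H_t\ge\omega^{1.75}$ persists w.o.p. On this event, Cauchy–Schwarz gives
$$\sum_{j\in S}u_j\ge\Sigma^2/\tau\ge c\omega^{5.5}/\tau.$$
Thus $B\ge\omega^3$ when $\tau\le\omega^{2.4}$, and Lemma 4.4 gives $\tau\ge\omega^{2.3}$. Consequently $H_t\le\omega^{0.8}\tau_t$ w.o.p., both on this event and off it.

The claim now shows that $H_t$ is nondecreasing w.o.p. Being stationary and polynomially bounded, it is constant w.o.p., say equal to $H$.

If case (A) occurred at time $t$, then either case at time $t+1$ would give $H_{t+2}\ge2H$. So case (B) holds w.o.p. Stationarity turns $R_t\subset R_{t+1}$ into $R_t=R_{t+1}$. We also obtain $\omega^{-1.9}\prec e^r$.

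Finally, fix $p$ and suppose that an inactive $j$ has $z_j\ge n^{-p}$. A success either activates $j$ or, by (2), gives
$$u_j'\ge(A/3)\psi_je^r\ge\omega^{0.05}\max(1,u_j),\qquad z_j'\ge\omega^{-2}.$$
Since $u_j\prec\omega^4$, one hundred consecutive successes activate $j$. Their probability is at least $n^{-p-1}$, up to a negligible error. Activation has negligible probability, and therefore so does the event that $j$ is inactive with $z_j\ge n^{-p}$.

Thus $z_j$ is negligible for inactive $j$. The lower tail bound for $u_j$ in the proof of Lemma 4.2 gives the same conclusion for $s_j=z_j/u_j$. By (7), some coordinate is active. ∎

### 4.4 The growth rate of an inactive coordinate

We now condition on $R_0=R$ and write $k=|R|$. Discard a collection of sets $R$ of negligible total probability. By Markov's inequality, the overwhelming events we use remain overwhelming after conditioning. By Proposition 4.6, the conditioned chain is stationary over $n^4$ steps up to negligible errors.

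The inactive $u_j$ follow $\mathcal K$ up to negligible errors, so (5) and (6) hold with this $R$ after $\ell$ steps. Sums over $j$ below run over $R$. Expectations are taken on the overwhelming event where our bounds hold. Given a state in this event, the variables drawn next have polynomially bounded moments, so the truncation has a negligible effect.

The next two lemmas are proved in the Appendix.

**Lemma 4.7.** *Let $\sigma^2=1+\sum_{t\ge1}\mathrm{Cov}(u_0,u_t)$ for the stationary $\mathcal K$-chain. If $f$ is a polynomial of degree at most three with coefficients $O_\prec(1)$, then*
$$E\{f'(x)B\}+\sigma^2Ef''(x)=O(n^{-1/3}).$$

**Lemma 4.8.** *Let $|p|\le1$. Let $L_p(w)$ be the variable with density proportional to $e^{px-w\cosh x}$, generated by quantile transformation of a standard normal $Z$. Then $L_p(w)=w^{-1/2}Q(p,w^{-1/2},Z)$, where $Q$ is smooth and $Q(p,0,Z)=Z$. For large $w$ and $|Z|\le w^{1/8}$, each derivative of $Q$ is bounded by a polynomial in $|Z|$.*

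We may thus write $T_j=\sqrt{2z_j}\exp L_{a-1}(\sqrt{2z_j})$ and $\psi_j=u_j\exp L_{1/2}(u_j)$, using fresh Gaussian variables. For arguments of order $\omega$, the variable $L$ and its first two derivatives in $\log w$ are $O_\prec(\omega^{-1/2})$.

Index by $t$ the variables drawn in the step from $X_t$ to $X_{t+1}$. Active coordinates have $z_j\asymp\omega^2$ and $\phi_j\asymp1/k$, and
$$B=\tau^{-1}\sum_jz_j/\phi_j-k-\tau/2+1.$$
Lemma 4.4 therefore gives $\tau\asymp k\omega$, so $|r|\le C$. For $j\in R$,

$$z_{t+1,j}=\frac{y_jv}{1+v}+N_{t,j}\sqrt{\frac v{1+v}},\qquad\frac1v=\frac{T_{t-1,j}}{z_{t,j}T_{t,j}^2}\,e^{r_{t-1}-2r_t-L_{1/2}(u_{t,j})}\asymp\omega^{-3}, \tag{8}$$

where $u_{t,j}=z_{t,j}e^{-r_{t-1}}/T_{t-1,j}$. With the Gaussian variables fixed, $z_{t+1,j}$ is a function of $(z_{t,j},z_{t-1,j},r_t,r_{t-1})$. Its derivatives satisfy:

- the derivatives in $z_{t,j}$ and $z_{t-1,j}$ are $O_\prec(\omega^{-3})$;
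- the first two derivatives in $(r_t,r_{t-1})$ are $O_\prec(\omega^{-1})$;
- at $r=0$, the first derivatives in $r_t$ and $r_{t-1}$ are $2/\omega$ and $-1/\omega$, up to $O_\prec(\omega^{-3/2})$.

**Independent reference coordinates.** Fix $t$. For each $j\in R$, run (8) with the same Gaussian variables and with $r\equiv0$. Start at time $t-20$ from $z=y_j$ and $s=\omega_j$, and clip $z$ to $[A/4,2A]$. Mark these variables with a superscript $0$.

The reference coordinates are independent of each other and of the past before time $t-20$. By the derivative bounds, their initial conditions affect them at times $t-2,\dots,t+1$ only by $O_\prec(\omega^{-20})$. Define
$$\mu_j=ET^0_{t,j},\qquad\nu_j=\mathrm{Var}\,T^0_{t,j},\qquad\gamma_j=E\{(z^0_{t,j}-z^0_{t+1,j})/T^0_{t,j}\}.$$

**Lemma 4.9.** *There are fixed polynomials $P_1,P_2,P_3$ with constant term one such that, up to $O(\omega^{-10})$,*
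$$\mu_j=\omega_jP_1(\omega_j^{-1/2}),\qquad\nu_j=\omega_jP_2(\omega_j^{-1/2}),\qquad\gamma_j=\omega_j^{-3}P_3(\omega_j^{-1/2}).$$

*Proof.* The reference recursion has a fixed number of steps, and clipping has negligible probability. Lemma 4.8 and Taylor's theorem give expansions of its moments to any order in $\omega_j^{-1/2}$. Replacing $a$ by zero costs $n^{-1+o(1)}$, so the coefficients are absolute constants.

It remains to identify the leading terms. Those of $\mu_j$ and $\nu_j$ are immediate.

Let $L$ and $L^-$ be $L_{a-1}(\omega_j)$ at steps $t$ and $t-1$, and let $L^*=L_{1/2}(\omega_j/2)$ at step $t$. These are independent, and $\mathrm{Var}\,L=\omega_j^{-1}\{1+O(\omega^{-1/2})\}$. By (8),
$$z^0_{t+1,j}=y_j+N_{t,j}-\frac{1+L^--2L-L^*}{\omega_j}+O_\prec(\omega^{-2}),\qquad\frac1{T^0_{t,j}}=\frac{1-L}{\omega_j}+O_\prec(\omega^{-2}).$$
Since $N_{t,j}$ is independent of $T^0_{t,j}$,
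$$\mathrm{Cov}(z^0_{t+1,j},1/T^0_{t,j})=-2\omega_j^{-3}+O_\prec(\omega^{-7/2}).$$
On the other hand, $\partial_zE(1/T_j\mid z)=-\omega_j^{-3}+O_\prec(\omega^{-7/2})$ for $z$ near $y_j$, and $\mathrm{Var}\,z^0_{t,j}=1+O_\prec(\omega^{-1})$. Hence
$$\mathrm{Cov}(z^0_{t,j},1/T^0_{t,j})=-\omega_j^{-3}+O_\prec(\omega^{-7/2}).$$
The means of $z^0_{t,j}$ and $z^0_{t+1,j}$ differ by $O_\prec(\omega^{-20})$. Subtracting the two covariances gives the leading term of $\gamma_j$. ∎

Put $\mu=\sum_j\mu_j$ and $\nu=\sum_j\nu_j$, and define

$$\mathcal N(R)=\frac\nu\mu+\frac k2\Big(\frac{\sigma^2}{\mu+k}+\frac\nu{\mu^2}\Big)+(1-\sigma^2)\omega^{-3}-\sum_{j\in R}\gamma_j. \tag{9}$$

**Proposition 4.10.** *For $i\notin R$,*
$$(\mu+k-1)E\Lambda_i=\mathcal N(R)+O_\prec(k^{-1}\omega^{-1/2}).$$

The precision matters. Near the capacity, one additional signal changes $\mathcal N$ by only $\omega^{-3}$.

*Proof.* Up to negligible errors, $u_i\sim\mathrm{Exp}(1)$ and $\Gamma_i\sim\mathrm{gamma}(1-a,1)$. Hence $E\Lambda_i=Er+O(1/n)$.

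Write $\eta=\mu^{-1/2}$ and $\epsilon_k=k^{-1}\omega^{-1/2}$. Then $c\omega^{-2}\le\eta\le C\omega^{-1/2}$ and $\eta^2+\omega^{-7/2}\le C\epsilon_k$. We abbreviate $\tau=\tau_{t+1}$, $T=T_t$, $\phi_j=T_{t,j}/T$ and $r=r_t$. Set
$$\xi=\log(\tau/\mu),\qquad\zeta=\log(T^0/\mu),\qquad d=\log(T/T^0),$$
so that $r=\xi-\zeta-d$.

By (5), $x$ moves by $O_\prec(n^{-1/2})$ over a bounded number of steps. We may therefore treat $\xi$ as constant over such steps and independent of the reference coordinates, at a cost of $O(n^{-1/3})$.

*Step 1: comparison with the reference.* The derivative bounds give $z_j-z_j^0\prec\omega^{-1}$, and so $d\prec\omega^{-3}\le C\eta$. Let $V=\sum_jz_{t+1,j}/T_{t,j}$. Then
$$B_{t+1}=TV/\tau-k-\tau/2+1.$$

Integration by parts in the giG density gives $E(z_j/T_j\mid z_j)=E(T_j\mid z_j)/2+1-a$. Thus $EV^0=\mu/2+k+O(1)$. By independence, $T^0$ and $V^0$ lie within $O_\prec(\sqrt\mu)$ of their means. It follows that
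$$B_{t+1}=(\mu/2+k)e^{-\xi}-k-\mu e^\xi/2+O_\prec(\sqrt\mu).$$
Apply Lemma 4.4 with $w=\omega^\epsilon\eta$ and $b\asymp\mu w$, for any small $\epsilon>0$. This gives $\xi\prec\eta$, and hence $r\prec\eta$.

Taylor's formula in (8) now yields

$$z_{t+1,j}-z^0_{t+1,j}=\omega^{-1}(\alpha_{t,j}r_t-\beta_{t,j}r_{t-1})+O_\prec(\omega^{-1}\eta^2). \tag{10}$$

Here $\alpha_{t,j}=2+O_\prec(\omega^{-1/2})$ and $\beta_{t,j}=1+O_\prec(\omega^{-1/2})$ depend only on the $j$th reference coordinate. The same expansion holds one step earlier. Consequently,

$$d=\omega^{-3}(2r_{t-1}-r_{t-2})+O_\prec(\omega^{-7/2}\eta),\qquad\phi_j/\phi_j^0=1+O_\prec(\omega^{-7/2}\eta). \tag{11}$$

*Step 2: moments of $\xi$ and $\zeta$.* By (10) and (11), replacing $TV$ by $T^0V^0$ changes $B_{t+1}$ by $O_\prec(\omega^{-3}/\eta)$. Moreover, $E(T^0V^0)=\mu\{\mu/2+k+O_\prec(1)\}$.

Averaging over the reference coordinates turns $B_{t+1}$ into
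$$b_0-(\mu+k+b_1)\xi+\tfrac12(k+b_2)\xi^2+O(\mu|\xi|^3),$$
with constants $b_0,b_1,b_2\prec1$. Apply Lemma 4.7 with $f'=1$, $f'=\xi^2$ and $f'=\xi$, in this order. We obtain

$$E\xi\prec\eta^2,\qquad E\xi^3\prec\eta^4,\qquad(\mu+k)E\xi^2=\sigma^2+O_\prec(\eta^2+\omega^{-3}). \tag{12}$$

Since $T^0$ is a sum of independent terms with fluctuations $O_\prec(\omega^{1/2})$,

$$E\zeta\prec\eta^2,\qquad E\zeta^3\prec\omega^{1/2}\eta^4,\qquad E\zeta^2=\nu/\mu^2+O_\prec(\omega^{1/2}\eta^4). \tag{13}$$

Up to $O_\prec(\omega^{-1})$, the variable $T^0_{t,j}$ is a function of the Gaussian variable used at step $t$. Hence $E(\zeta_t\zeta_{t-l})\prec\omega^{-1/2}\eta^2$ for $l=1,2$. Also $Er\prec\eta^2$.

*Step 3: a balance equation.* Let $\tilde V=\sum_jz_{t,j}/T_{t,j}$ and $\Delta=V-\tilde V$. The $T_{t,j}$ are independent of $\tau_{t+1}$ given $X_t$. Integration by parts therefore gives
$$E\{e^{-r}(\tilde V-T/2-k+ka)\}=-Ee^{-r}.$$
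Lemma 4.7 with $f'=1$ gives $EB=O(n^{-1/3})$. Combining the two,

$$E\{T\sinh r+(k-1)(1-e^{-r})\}=E(e^{-r}\Delta)+O(n^{-1/3}). \tag{14}$$

The left side equals $(\mu+k-1)Er+E\Phi(\xi,\zeta+d)$, where
$$\Phi(\xi,z)=\mu e^z\sinh(\xi-z)+(k-1)(1-e^{z-\xi})-(\mu+k-1)(\xi-z).$$
The function $\Phi$ has no constant or linear part, and its quadratic part is $\mu z(\xi-z)-\frac{k-1}2(\xi-z)^2$. Its higher derivatives are $O(\mu)$. Expanding through third order and using (12) and (13),
$$E\Phi(\xi,\zeta)=-\frac\nu\mu-\frac k2\Big(\frac{\sigma^2}{\mu+k}+\frac\nu{\mu^2}\Big)+O_\prec(\epsilon_k).$$

By (11), $d=\omega^{-3}(\xi-2\zeta_{t-1}+\zeta_{t-2})+O_\prec(\omega^{-7/2}\eta)$. Hence
$$E\{\Phi(\xi,\zeta+d)-\Phi(\xi,\zeta)\}=\mu E\{d(\xi-2\zeta)\}+O_\prec(\epsilon_k)=\sigma^2\omega^{-3}+O_\prec(\epsilon_k).$$

*Step 4: the right side of (14).* Approximate stationarity and (5) give $E\{\tau^{-1}(z_{t+1,j}-z_{t,j})\}=O(n^{-0.4})$. Thus

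$$E(e^{-r}\Delta)=E\Big\{\tau^{-1}\sum_j(z_{t+1,j}-z_{t,j})(1/\phi_j-k)\Big\}+O(n^{-1/3}). \tag{15}$$

Here $z_{t+1,j}-z_{t,j}\prec1$ and $1/\phi_j-k\prec k\omega^{-1/2}$. By (11), replacing $\phi$ by $\phi^0$ costs $O_\prec(\mu^{-1}k^2\omega^{-7/2}\eta)=O_\prec(\omega^{-7/2})$.

Next replace $z$ by $z^0$, using (10). The remainder in (10) costs $O_\prec(\mu^{-1}k^2\omega^{-3/2}\eta^2)=O_\prec(\omega^{-7/2})$. Each of the four linear terms has the form
$$\omega^{-1}E(\tau^{-1}r_{t-l}Y),\qquad Y=\sum_jc_j(T^0/T^0_{t,j}-k).$$
The coefficient $c_j$ depends only on the $j$th reference coordinate, and is within $O_\prec(\omega^{-1/2})$ of a constant common to all $j$.

We have $Y\prec k^2\omega^{-1/2}$. On the overwhelming range, the derivatives of $Y$ in $c_j$ and in $\log T^0_{t,j}$ are $O_\prec(k\omega^{-1/2})$, and both variables range over $O_\prec(\omega^{-1/2})$. The bounded differences inequality gives $Y-EY\prec k^{3/2}/\omega$. Also $E(r_{t-l}/\tau)\prec\eta^2/\mu$. Each linear term is therefore
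$$O_\prec\big(\omega^{-1}\mu^{-1}\{\eta k^{3/2}\omega^{-1}+\eta^2k^2\omega^{-1/2}\}\big)=O_\prec(\omega^{-7/2}).$$

Only reference variables and $\tau$ remain in (15). We have $E\tau^{-1}=\mu^{-1}\{1+O_\prec(\eta^2)\}$, so independence gives
$$E(e^{-r}\Delta)=-E(\tau^{-1})\sum_j(\mu-\mu_j)\gamma_j+O_\prec(\epsilon_k)=-\sum_j\gamma_j+\omega^{-3}+O_\prec(\epsilon_k).$$
Substituting into (14) proves the proposition. ∎

### 4.5 Proof of Theorem 3.1

Lemma 4.9 and (9) give three properties of $\mathcal N$, uniformly over subsets of $J$ of size at most $2\omega^3$.

1. $\mathcal N(R)=1-|R|\omega^{-3}+o(1)$.
2. If $|R|\ge\omega^3/4$, adding one coordinate changes $\mathcal N$ by $-(1+o(1))\omega^{-3}$.
3. If $|R|\ge\omega^3/4$, replacing $j$ by $j'$ changes $\mathcal N$ by $(3+o(1))\omega^{-4}(\omega_{j'}-\omega_j)+O(\omega^{-9})$.

In properties 2 and 3, the main term comes from $\sum_j\gamma_j$. The changes in the first two terms of (9) are smaller by a factor $O(\omega^{-1/2})$.

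Let $F\subset\{1,\dots,n\}$ satisfy $|F\cap J|\ge K$. We construct a set $S\subsetneq F$ to which Lemma 4.3 applies.

Order $F\cap J$ by the values $y_j$, and put $m=\lfloor\varepsilon\omega^3/3\rfloor$. More than $\kappa(y)$ values remain after removing the $m$ smallest and the $m$ largest. These two groups are therefore separated by more than $A^{-1/3}$.

Take the shortest initial segment of size at least $\omega^3/2$ with $\mathcal N\le-\omega^{-3}$. By properties 1 and 2, it has size $(1+o(1))\omega^3$ and $\mathcal N\ge-3\omega^{-3}$. It contains the lowest group and is disjoint from the highest.

Exchange the members of these two groups one pair at a time. By property 3, each exchange increases $\mathcal N$ by at least $c\omega^{-17/3}$ and at most $C\omega^{-7/2}$. The total increase is at least $c\varepsilon\omega^{-8/3}$, which is much larger than $\omega^{-3}$. At some stage we thus have a set $S\subset F\cap J$ with
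$$|S|=(1+o(1))\omega^3,\qquad\mathcal N(S)=-(\tfrac12+o(1))\,\omega^{-3}.$$

By properties 1 and 2, every nonempty $R\subsetneq S$ has $\mathcal N(R)\ge\omega^{-3}/3$, and $\mathcal N(R)\ge1/3$ if $|R|\le\omega^3/2$. In all cases $|\mathcal N(R)|$ dominates the error in Proposition 4.10. Therefore, apart from the discarded sets, for $i\notin R$,

$$E(\Lambda_i\mid R_0=R)\ge\omega^{-8}\quad\text{if }R\subsetneq S,\qquad E(\Lambda_i\mid R_0=S)\le-\omega^{-8}. \tag{16}$$

Fix $i\in S$. With overwhelming probability, the integrand in (3) is zero when $i$ is active and equals $\Lambda_i$ when $i$ is inactive. By the second moment bounds, exceptional events contribute negligibly. Then (3) and (16) show that $\pi(i\notin R_0)$ is negligible.

Hence $R_0=S$ w.o.p., and in particular $\pi(\mathcal X_S^c)$ is negligible. The measure $\pi(\cdot\mid\mathcal X_S)$ is invariant, and by (16) it has $E\Lambda_i<0$ for $i\notin S$. Lemma 4.3 shows that $\mathcal X_F$ carries no invariant probability.

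Taking $F=\{1,\dots,n\}$ proves (a). Lemma 4.3 and the ergodic theorem also give (c).

For (b), any limit point of the time-averaged laws is invariant, and so is its restriction to each face. It therefore gives no mass to any $\mathcal X_F$ with $|F\cap J|\ge K$. The event in (b) is closed and is contained in the union of these faces. Tightness and the portmanteau theorem finish the proof. ∎

## Appendix

### Proof of Lemma 4.1

The kernel $\mathcal K$ is the Gibbs sampler for the absolute value of a Laplace variable, so $\mathrm{Exp}(1)$ is invariant. By (1), $\psi$ is $\chi_1^2$ plus an inverse Gaussian subordinator at time $u$, whose mean is $u$.

This representation couples the chain monotonically. It also shows that $E(u'\mid u)=(2/\pi)ue^uK_1(u)$ is concave in $u$, where $K_1$ is the modified Bessel function. The slope at zero is $2/\pi$, so $\mathcal K$ contracts the Wasserstein distance by $2/\pi$.

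Shifting $\chi_1^2$ by $\delta$ changes its law by at most $\sqrt\delta$ in total variation. Hence $\|\mathcal K(u,\cdot)-\mathcal K(\tilde u,\cdot)\|_{TV}\le|u-\tilde u|^{1/2}$, which gives the mixing bound. Finally, take $h=\sum_{t\ge0}\mathcal K^t(u-1)$. Its $t$th term is nondecreasing and $(2/\pi)^t$-Lipschitz. ∎

### Proof of Lemma 4.2

By (2), $E(u_j'^2\mid X)\le(1+u_j)(1+y_j^2)$, with $y_j$ replaced by zero when $s_j=0$. Also $E(\tau'\mid X)\le\sqrt{2\tau U}$. These inequalities bound $Eu_j^2$ and $E\tau$ for large times.

The conditional density of $u_j'$ is at most $\psi_j^{-1/2}+\tau'$, and $\psi_j$ stochastically dominates $\chi_1^2$. Thus
$$\mathbb P(u_j'\le\delta)\le C\sqrt\delta\,(1+E\tau').$$
By (1), $\Gamma_j$ and $\Gamma$ dominate gamma variables and have conditional means at most $1+\sqrt{z_j}$ and $n+\sqrt{\tau U}$. Finally,
$$|r|\le|\log U|+|\log\Gamma|+\sum_j(|\log u_j|+|\log\Gamma_j|).$$
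Tightness and the moment bounds follow. The Feller property gives invariance.

The integrand in (3) is continuous and bounded in absolute value by $|\Lambda_j|$. Its expected average over $M$ steps telescopes and is at most $-\min(\log s_{0,j},0)/M$. Uniform integrability gives (3).

The same argument shows that the increment of $\min(\log\tau,0)$ has nonpositive mean under $\pi$, when it is read as $\log(U/\Gamma)$ at $\tau=0$. On the invariant set $\{\tau>0\}$ this mean is zero by stationarity. On $\{\tau=0\}$ the $u_j$ are independent $\mathrm{Exp}(1)$, so the conditional mean is $1/(n-1)>0$. Hence $\pi(\tau=0)=0$. ∎

### Proof of Lemma 4.3

Run the face chain from $\pi$. Give each $j\in F\setminus S$ the fictitious scale $\hat s_{t,j}=\beta\exp\sum_{l<t}\Lambda_{l,j}$, and let $\hat s_t$ be their sum. By the ergodic theorem, $\hat s_t/\beta\to0$ exponentially fast. The variables $\tau_t,u_{t,j},\psi_{t,j},\Gamma_{t,j},T_t$ of the face chain, and their reciprocals, are all $e^{o(t)}$.

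Start a chain on $\mathcal X_F$ with the same $(s_S,u)$ and with scales $\beta$ on $F\setminus S$. While the two constructions agree, use the same $\psi$ and the same $\Gamma_j$ for $j\in S$. Couple the remaining variables maximally in three stages.

1. For $j\in F\setminus S$, identity (1) shows that the two laws of $\Gamma_j$ differ by at most $C(\hat s_ju_j)^{1/4}$ in total variation.
2. Let $e_1=\sum_{j\in F\setminus S}T_j/\sum_{j\in S}T_j$ and $e_2=\hat s/\tau$, where $\tau$ refers to the face chain. Given the $T_j$, the new total scale on $S$ has law $\mathrm{giG}\{1-n,1+e_1,2\tau U(1+e_2)/(1+e_1)\}$. In the face chain it has law $\mathrm{giG}(1-n,1,2\tau U)$. Differentiating the log density bounds their distance by $C_n(1+\tau U)(e_1+e_2)$.
3. By (2), the two laws of $u_j'$, for $j\in F\setminus S$, differ by at most $C(1+y_j)\sqrt{\psi_j}\,\hat s_j'$.

Each bound is known before its stage is performed. The sum of all the bounds over time converges almost surely, and tends to zero as $\beta\to0$. Stopping when this sum first exceeds a small threshold shows that the coupling succeeds forever with probability tending to one.

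The asserted behavior therefore has positive probability from some starting point. Since the transition density on $\mathcal X_F$ is positive, it has positive probability from every starting point. Under an invariant probability on $\mathcal X_F$, the $z_{t,j}$ would be positive and identically distributed, and so could not tend to zero with positive probability. ∎

### Proof of Lemma 4.5

Drop the index $j$ and write $s=s_j'$, which is independent of $\psi$ given $X$. If $u\ge5\omega$, the left side is at least $u-1-3\omega\ge\omega$.

Otherwise, it is at least $E\{\bar h(u')-h(\sqrt\psi|N|)\}$. The event $\psi>\omega^{3/2}$ contributes an exponentially small amount, so condition on $\psi\le\omega^{3/2}$. Write
$$u'=b|N+m|,\qquad b=\sqrt{\psi/(1+v)},\qquad m=y\sqrt{v/(1+v)}.$$
Replacing $h(\sqrt\psi|N|)$ by $\bar h(b|N|)$ costs at most $3\sqrt\psi\min(v,1)+e^{-c\sqrt\omega}$ in expectation.

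The variable $|N+m|$ stochastically dominates $|N|$, and $\bar h(u)-\min(u,\omega)$ is nondecreasing. Integrating the difference of the two tail probabilities gives
$$E\{\bar h(b|N+m|)-\bar h(b|N|)\}\ge c\min(bm^2,bm,\omega).$$

If $v\le1$, this gain is at least $c\min(\sqrt\psi\,y^2v,\sqrt\psi\,y\sqrt v,\omega)$. If $v\ge1$, then $bm\ge y/(2s)\ge\omega$, and the gain is at least $c\omega$. In both cases it exceeds twice the cost $3\sqrt\psi\min(v,1)$.

Since $\psi\ge1$ with probability at least $0.3$, the net gain is at least $c\min(y^2s^2,ys,\omega)$, up to an exponentially small term. For $c_0$ small and $s\le c_0\omega$, this is at least $s-C/y^2$. ∎

### Proof of Lemma 4.7

Approximate stationarity, (5) and Taylor's formula give
$$E\{f'(x_t)\Xi_t\}+n^{-1}E\{f'(x_t)B_t\}+\tfrac12E\{f''(x_t)\Xi_t^2\}=O(n^{-1.4+o(1)}).$$
Moreover,
$$f'(x_t)=f'(x_{t-2\ell})+f''(x_{t-2\ell})\sum_{i=1}^{2\ell}\Xi_{t-i}+O_\prec(n^{-1+o(1)}).$$

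By Lemma 4.1, the values of $\Xi$ after any time are independent of the history $\ell$ steps earlier, up to a negligible error. The first and third terms of the first display therefore sum to
$$Ef''(x)\Big(\tfrac12E\Xi_0^2+\sum_{i=1}^\ell E\Xi_0\Xi_i\Big)+O(n^{-1.4}).$$
Finally, $n\Xi=\sum_{j\notin R}(u_j-1)-(\Gamma^0-n+1)+O_\prec(1)$. The expression in parentheses is thus $\sigma^2/n+O(n^{-1.4})$. ∎

### Proof of Lemma 4.8

This is a Cornish–Fisher expansion. Put $b=w^{-1/2}$. The variable $L_p(w)/b$ has density proportional to
$$\exp\{pbx-(\cosh bx-1)/b^2\}.$$
This density is smooth in $(p,b,x)$ and is standard normal at $b=0$. For $|x|\le2b^{-1/4}$ it is comparable to the normal density $\varphi(x)$.

Let $F$ be its distribution function. In the same range, every derivative of the density, and of the smaller of $F$ and $1-F$, is bounded by a polynomial times $\varphi(x)$.

The normal score of $F(x)$ therefore has polynomially bounded derivatives. Its derivative in $x$ is bounded away from zero, and it differs from $x$ by $O\{b(1+|x|^3)\}$. The implicit function theorem, applied to the inverse map, gives the claim. ∎
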